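# Constant Step Size Stochastic Gradient Descent Tracks a Moving Minimizer with the Exact Minimax Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex stochastic optimization when the data distribution changes at every step and the minimizer moves along a smooth path. We determine the asymptotic minimax tracking error, constant included, for every Sobolev order $\beta>1/2$. It equals Pinsker's bound at the Polyak–Juditsky noise level, with the sample size divided by $2\beta+2$. One algorithm attains it for all orders and radii at once: a single run of constant step-size SGD, followed by a Richardson–Romberg extrapolation of its moving averages with weights learned online. It uses one gradient per observation, no Hessian, and no knowledge of the problem except the horizon. Only the minimizer has to vary regularly in time. For non-smooth objectives, a second scheme attains the optimal rate for every integer order.

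## 1 Introduction

We study stochastic optimization with an objective that changes over time. At each round $k<n$, one observation provides an unbiased estimate $g_k$ of the gradient of a strongly convex function $f_k$. The minimizer $\theta_k^*$ of $f_k$ must be estimated from the earlier rounds. This tracking problem is the classical reason for running stochastic gradient descent (SGD) with a step-size $\gamma$ that does not decrease [6]:
$$\theta_{k+1}=\theta_k-\gamma g_k(\theta_k).\tag{1}$$

For a fixed objective, the best achievable error is known exactly. Let $H$ be the Hessian and $\mathcal C$ the covariance of the gradient noise at the optimum. Averaged SGD has asymptotic squared error $\tau^2/n$, where $\tau^2=\operatorname{tr}(H^{-1}\mathcal CH^{-1})$, and this is optimal [23].

Much less is known when $\theta_k^*=\vartheta(k/n)$ for a smooth path $\vartheta$. The iterates then oscillate at scale $\gamma^{1/2}$ and lag behind by about $1/(\gamma n)$. Balancing the two effects gives $\gamma\approx n^{-2/3}$ and a squared error of order $n^{-2/3}$, however smooth $\vartheta$ is.

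Our aims are (a) to find the smallest possible tracking error, with its constant, and (b) to reach it with recursion (1), without tuning.

We start from two ideas of Dieuleveut, Durmus and Bach [10]. The oscillations of SGD are centered up to an error of only $O(\gamma)$, and systematic errors can be cancelled by Richardson–Romberg extrapolation. We therefore take $\gamma=n^{-1/2}$, far above the balanced value. The iterates become poor estimates, but their bias and lag fall below the error we aim for. They then behave like direct noisy observations of the path, with the efficient covariance, and it remains to filter them optimally.

For paths of Sobolev order $\beta$ and radius $\Lambda$, the optimal error turns out to be
$$\mathcal E_n^*(\beta,\Lambda,\tau)=\big((2\beta+1)\Lambda^2\big)^{\frac1{2\beta+1}}\Big(\frac{2\beta\,\tau^2}{\pi n}\Big)^{\frac{2\beta}{2\beta+1}}.\tag{2}$$

Our contributions are as follows.

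- Extrapolated SGD attains (2) simultaneously for all $\beta>1/2$, $\Lambda$ and $\tau$, uniformly in the dimension (Theorem 5).
- No estimator does better, even if it stores all past observations and the distributions stay in a shrinking neighborhood of a known one (Theorem 6).
- Feeding the extrapolation back into the recursion gives a non-asymptotic bound of optimal order at each time, with no smoothness of the objectives (Theorem 7).

**Notations.** The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the norm of $L^p(\mathbb R)$ is $\|\cdot\|_p$. We set $\hat\varphi(\omega)=\int\varphi(t)e^{-\mathrm i\omega t}dt$ and
$$|\varphi|_\beta^2=\frac1{2\pi}\int|\omega|^{2\beta}|\hat\varphi(\omega)|^2d\omega ,$$
which equals $\|\varphi^{(\beta)}\|_2^2$ for integer $\beta$. Functions on $[0,\infty)$ are extended by zero. Gradients and Hessians are written $f'$ and $f''$.

## 2 Main results

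### 2.1 Setting

A problem of horizon $n$ consists of deterministic functions $f_k$ and random fields $g_k$ on $\mathbb R^d$, for $0\le k<n$.

**A1.** Each $f_k$ is twice differentiable, $\mu I\preceq f_k''\preceq LI$ with $\mu>0$, and $f_k''$ is $L$-Lipschitz.

**A2.** The fields $g_k$ are independent and $\mathbb Eg_k(\theta)=f_k'(\theta)$. Moreover $|g_k(\theta_k^*)|\le\sigma$ almost surely, and $\mathbb E|g_k(\theta)-g_k(\theta_k^*)|^2\le L^2|\theta-\theta_k^*|^2$ for all $\theta$.

**A3($\beta,\Lambda$).** We have $\theta_k^*=\vartheta(k/n)$ for a continuous $\vartheta:\mathbb R\to\mathbb R^d$ with $\|\vartheta\|_2\le B$ and $|\vartheta|_\beta\le\Lambda$.

We always take $\beta>1/2$. This is the whole meaningful range, since for $\beta\le1/2$ these norms do not constrain point values. We put $\theta_n^*=\vartheta(1)$.

**Example.** A1 and A2 hold for $\ell_2$-regularized logistic regression with bounded inputs and independent observations. They also hold for least squares with bounded data and $\mathbb E[X_kX_k^\top]\succeq\mu I$. In a linear model, the law of the inputs may change arbitrarily between rounds without affecting A3.

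A *tracker* is a sequence $(\tilde\theta_k)$ in which $\tilde\theta_k$ depends only on the rounds before $k$. We measure its error after a vanishing fraction of the horizon:
$$\mathcal E_n=\frac1n\sum_{k=n_0}^{n-1}\mathbb E|\tilde\theta_k-\theta_k^*|^2,\qquad n_0=\lceil n/\log n\rceil .$$

Except in Sections 3.3 and 5.6, we use
$$\gamma=n^{-1/2},\qquad D=\lceil\gamma^{-1}\log^2n\rceil .$$
Let $H_k=f_k''(\theta_k^*)$, $\xi_k=g_k(\theta_k^*)$ and $\mathcal C_k=\mathbb E[\xi_k\xi_k^\top]$. The *noise level* $\tau_n$ of a problem is defined by
$$M_n=H_{n-1}^{-1},\qquad M_k=\gamma I+M_{k+1}(I-\gamma H_k),\qquad \tau_n^2=\frac1n\sum_{k<n}\operatorname{tr}(M_{k+1}\mathcal C_kM_{k+1}^\top).\tag{3}$$
When $\gamma\le1/L$, induction gives $\|M_k\|\le1/\mu$, so $\tau_n\le\sigma/\mu$.

For slowly varying Hessians, $\tau_n$ is the classical quantity. Indeed, for any invertible $H$,
$$M_j-H^{-1}=(M_{j+1}-H^{-1})(I-\gamma H_j)+\gamma H^{-1}(H-H_j).$$
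Take $H=H_k$ and iterate from $j=k+1$ for $D$ steps, or until reaching $n$. This shows that
$$\max_{|j-k|\le D}\|H_j-H_k\|\to0\quad\Longrightarrow\quad\tau_n^2=\frac1n\sum_{k<n}\operatorname{tr}(H_k^{-1}\mathcal C_kH_k^{-1})+o(1).\tag{4}$$

### 2.2 Summary and discussion of main results

*Extrapolated SGD* has three components.

1. Run (1) from $\theta_0=0$.

2. For each rate $\alpha$ in $\mathcal A=\{i2^{-l}: i,l\in\mathbb Z,\ 1\le i\le\log n,\ 0\le l\le\log_2n\}$, maintain the moving average
$$\bar\theta^{(\alpha)}_{k+1}=e^{-\alpha}\bar\theta^{(\alpha)}_k+(1-e^{-\alpha})\theta_k,\qquad\bar\theta_0^{(\alpha)}=0 .$$

3. Every $D$ rounds, refit the combination of averages that best predicts the iterate $D$ rounds ahead.

To define the last step, let $N=\lceil(n-n_0)/D\rceil$ and $k_j=n-(N-j)D$ for $0\le j\le N$. Let $X_j$ be the matrix with columns $\bar\theta^{(\alpha)}_{k_j}-\theta_{k_j}$, $\alpha\in\mathcal A$. Let $y_j$ be the projection of $\theta_{k_{j+1}}-\theta_{k_j}$ on the centered ball of radius $R=\gamma^{1/2}\log n$. For $k_j\le k<k_{j+1}$, the output is
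$$\tilde\theta_k=\theta_{k_j}+X_jw_j,\qquad w_j=G_j^{-1}\sum_{i<j}X_i^\top y_i,\qquad G_j=\frac1nI+\sum_{i\le j}X_i^\top X_i .\tag{5}$$
Besides the gradient, the amortized cost is $O(d\log^2n)$ operations per round.

We show that this tracker has error at most $(1+o(1))\mathcal E_n^*$, and that no tracker improves on this. For comparison, Pinsker's bound [22, 27] for estimating the whole path in hindsight, in Gaussian regression with noise variance $\tau^2$, is
$$\big((2\beta+1)\Lambda^2\big)^{\frac1{2\beta+1}}\Big(\frac{\beta\,\tau^2}{\pi(\beta+1)n}\Big)^{\frac{2\beta}{2\beta+1}} .$$
Answering in real time therefore costs exactly a factor $2\beta+2$ in sample size. Asymptotically, there is no further cost for using one gradient per observation, or for not knowing the smoothness, the curvature or the noise.

### 2.3 Related work

Tracking by stochastic approximation is classical [6, 9], notably for random-walk drift, where the optimal gain depends on the model. For general strongly convex objectives and Lipschitz drift, [8] obtains the rate $n^{-2/3}$. Ljung [18] showed for linear regression that a second round of averaging can reproduce the behavior of recursive least squares. This anticipates our use of a fast recursion followed by a slow filter.

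The closest work on extrapolation is that of Moulines, Priouret and Roueff [19], which [10] cites as its precursor. For time-varying autoregression, they show that normalized least mean squares is rate-optimal only up to $\beta=1$, and reach $\beta=2$ by combining two step-sizes. In that model, [13] gives adaptive rates by aggregation, and [24] treats all orders with local Yule–Walker estimates. Recent refinements of [10], such as [15, 17, 26], concern a fixed objective.

For a signal observed directly in noise, [16] constructs rate-optimal recursive filters of every order. Online learning gives time-averaged rates up to logarithmic factors, for every order with the squared loss [2] and up to second order with general curved losses [3]. None of these works identifies the minimax constant.

Several ingredients of our proofs are borrowed.

- The least favorable spectrum and the ideal filter behind (2) go back to the game of Yovits and Jackson [29] for stationary linear filtering of a signal in white noise.
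- The link between filtering error and information is due to Duncan [11]; see [20] for its minimax form.
- The use of the van Trees inequality for Pinsker-type bounds follows [5, 12].
- Rule (5) is the Vovk–Azoury–Warmuth forecaster [1, 28]. Extrapolation weights are fitted from iterates in [25], for a different purpose.

To our knowledge, the exact minimax error for tracking in general stochastic optimization is new, as is its adaptive attainment by a first-order method.

## 3 Detailed analysis

Until the end of Section 3.1 we assume A1–A3. Constants $C$ depend only on $\mu,L,\sigma,B,\beta,\Lambda$, and on the kernel and window constants when these are fixed. The horizon $n$ is large in terms of the same quantities. Nothing depends on $d$. Set
$$r=\frac{2\beta}{2\beta+1},\qquad s=\min(\beta,1),\qquad\varepsilon_n=n^{-s/2}\log^4n .$$
Since $\beta>1/2$, we have $1/2<r<s$, so $\varepsilon_n^2=o(n^{-r})$. A3 gives $|\vartheta|_s\le C$ and $\sup|\vartheta|\le C$. Let $\mathcal F_k=\sigma(g_0,\dots,g_{k-1})$.

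**Decomposition of the iterates.** Define $\eta_0=0$, $\eta_{k+1}=(I-\gamma H_k)\eta_k-\gamma\xi_k$, and write
$$\theta_k=\theta_k^*+\eta_k+\rho_k .$$

**Proposition 1.** *The following hold.*

(a) *For all $t\ge0$, $\ \mathbb P(|\eta_k|\ge t)\le2\exp(-\mu t^2/(2\gamma\sigma^2))$.*

(b) *For all $k\le n$, $\mathbb E|\rho_k|^2\le C$. For $k\ge D$,*
$$\mathbb E|\rho_k|^2\le C\Big(\gamma^2+\max_{k-D\le i\le k}|\theta_i^*-\theta_k^*|^2\Big).$$

(c) *For $k<n$, $\ \eta_k=-M_{k+1}\xi_k+\gamma^{-1}(M_k\eta_k-M_{k+1}\eta_{k+1})$.*

*Proof.* (a) The vector $\eta_k$ is a sum of independent centered vectors whose squared almost sure bounds add up to at most $v=\gamma\sigma^2/\mu$. In a Hilbert space, the norm of such a sum exceeds $t$ with probability at most $2e^{-t^2/(2v)}$ [21, Theorem 3.5].

(b) Fix $k$. For $i\le k$, let $\delta_i=\theta_i^*-\theta_k^*$ and $z_i=\rho_i+\delta_i=\theta_i-\eta_i-\theta_k^*$. By A1,
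$$f_i'(\theta_i)=f_i'(\theta_i^*+\eta_i)+A_i\rho_i=H_i\eta_i+h_i+A_i\rho_i ,$$
where $A_i$ and $h_i$ are $\mathcal F_i$-measurable, $\mu I\preceq A_i\preceq LI$ and $|h_i|\le L|\eta_i|^2/2$. Hence
$$z_{i+1}=(I-\gamma A_i)z_i+\gamma(A_i\delta_i-h_i)-\gamma\zeta_i,\qquad\zeta_i=g_i(\theta_i)-f_i'(\theta_i)-\xi_i .$$
Given $\mathcal F_i$, the vector $\zeta_i$ is centered with second moment at most $L^2|z_i-\delta_i+\eta_i|^2$. Convexity gives
$$|(I-\gamma A_i)z+\gamma u|^2\le(1-\gamma\mu)|z|^2+\gamma|u|^2/\mu .$$
By (a), $\mathbb E|\eta_i|^2\le C\gamma$ and $\mathbb E|\eta_i|^4\le C\gamma^2$. Therefore
$$\mathbb E|z_{i+1}|^2\le(1-\gamma\mu/2)\,\mathbb E|z_i|^2+C\gamma(|\delta_i|^2+\gamma^2).$$
Both claims follow by iteration, because $z_k=\rho_k$, the vectors $z_0$ and $\delta_i$ are bounded, and $(1-\gamma\mu/2)^D\le\gamma^2$.

(c) By (3), $M_{k+1}\eta_{k+1}=(M_k-\gamma I)\eta_k-\gamma M_{k+1}\xi_k$. ∎

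Part (c) is a time-dependent version of the Poisson equation used in [10]. It explains why the inverse Hessian appears without being computed.

### 3.1 Error of the extrapolated iterates

For random vectors $(U_j)_{j<N}$, define the norm
$$\|U_j\|_*^2=\frac Dn\sum_{j<N}\mathbb E|U_j|^2 .$$
We first show that the learned weights are as good as any fixed ones.

**Proposition 2.** *For every deterministic $w\in\mathbb R^{\mathcal A}$ with $\sum_\alpha w_\alpha=1$, extrapolated SGD satisfies*
$$\mathcal E_n^{1/2}\le\Big\|\sum_\alpha w_\alpha\bar\theta_{k_j}^{(\alpha)}-\theta_{k_j}^*\Big\|_*+C\varepsilon_n+\frac{|w|}{\sqrt n}.$$

*Proof.* See Section 5.2.

Next we evaluate fixed weights. An *extrapolation kernel* is a function
$$K(t)=\sum_{i=1}^qc_i\,i\,e^{-it}\quad(t\ge0),\qquad\sum_{i=1}^qc_i=1 .$$
We put $b(K)=\sup_{\omega\ne0}|1-\hat K(\omega)|/|\omega|^\beta$. This is finite when the Richardson–Romberg conditions $\sum_ic_ii^{-j}=0$ hold for $1\le j<\lceil\beta\rceil$.

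**Proposition 3.** *Fix an extrapolation kernel with $b(K)<\infty$. Let $T=T_n$ be powers of two with $Tn^{-r}$ bounded away from $0$ and $\infty$. Then*
$$\Big\|\sum_{i=1}^qc_i\bar\theta^{(i/T)}_{k_j}-\theta^*_{k_j}\Big\|_*^2\le b(K)^2\Lambda^2\Big(\frac Tn\Big)^{2\beta}+\frac{\tau_n^2\|K\|_2^2}T+o(n^{-r}).$$

*Proof.* See Section 5.3.

The last ingredient is a family of nearly optimal kernels.

**Lemma 4.** *Let $v_\beta=4\beta^2/(\pi(2\beta+1))$. For all $\delta>0$ and $\lambda\in[1,2]$, there is an extrapolation kernel with $b(K)\le(1+\delta)\lambda^{-\beta}$ and $\|K\|_2^2\le(1+\delta)\lambda v_\beta$.*

*Proof.* See Section 5.4.

**Theorem 5.** *Fix $\beta>1/2$ and positive $\Lambda,\tau,\mu,L,\sigma,B$. As $n\to\infty$, extrapolated SGD satisfies*
$$\mathcal E_n\le(1+o(1))\,\mathcal E_n^*(\beta,\Lambda,\tau),$$
*uniformly over all dimensions and all problems that satisfy A1–A3 and $\tau_n\le\tau$.*

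*Proof.* The function $\Phi(x)=\Lambda^2(x/n)^{2\beta}+\tau^2v_\beta/x$ is minimized at
$$x_n=n\Big(\frac{\tau^2v_\beta}{2\beta\Lambda^2n}\Big)^{1/(2\beta+1)},$$
which is a constant multiple of $n^r$. Its minimum is $\Phi(x_n)=\mathcal E_n^*$.

Fix a small $\delta>0$, a finite $\delta$-net of $[1,2]$, and one kernel from Lemma 4 for each point of the net. Let $T$ be the power of two in $[x_n,2x_n)$, and choose $\lambda$ in the net with $|\lambda-T/x_n|\le\delta$.

For large $n$, the rates $i/T$ of the corresponding kernel belong to $\mathcal A$. Its weights are bounded, since there are finitely many kernels. Propositions 2 and 3 give
$$\mathcal E_n\le(1+\delta)^2\Phi(T/\lambda)+o(n^{-r})\le(1+C\delta)\,\mathcal E_n^*+o(n^{-r}),$$
where this $C$ depends only on $\beta$. Let $n\to\infty$ and then $\delta\to0$. ∎

### 3.2 A matching lower bound

Fix $d$ and a loss $\ell(\theta,z)$ that is convex and twice differentiable in $\theta$, with Hessians bounded and Lipschitz uniformly in $z$. Fix a distribution $P$ such that $f=\mathbb E_P\,\ell(\cdot,Z)$ is strongly convex, and place its minimizer at $0$. Assume that $\ell'(0,\cdot)$ is bounded and has invertible covariance $\mathcal C$ under $P$. Let $H=f''(0)$ and $\tau^2=\operatorname{tr}(H^{-1}\mathcal CH^{-1})$.

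The observations $Z_k\sim P_k$ are independent, with $f_k=\mathbb E\,\ell(\cdot,Z_k)$ and $g_k=\ell'(\cdot,Z_k)$. Let $\mathcal P_n$ be the set of sequences $(P_k)_{k<n}$ that satisfy A3($\beta,\Lambda$) and $|dP_k/dP-1|\le1/\log n$.

**Theorem 6.** *For all $\beta>1/2$ and $\Lambda,B>0$,*
$$\inf_{\tilde\theta}\ \sup_{\mathcal P_n}\ \mathcal E_n=(1+o(1))\,\mathcal E_n^*(\beta,\Lambda,\tau).$$
*The infimum is over all measurable functions $\tilde\theta_k$ of $Z_0,\dots,Z_{k-1}$, which may depend on $\ell,P,\beta,\Lambda,B$. Extrapolated SGD attains it asymptotically.*

*Proof.* See Section 5.5.

### 3.3 Extrapolation with feedback for non-smooth objectives

Proposition 1 relies on the Lipschitz Hessians. Without them, we evaluate the gradient at the extrapolated point itself. Fix an integer $m\ge1$, start from $u_0^1=\dots=u_0^m=0$, and set
$$\theta_k=\sum_{i=1}^mu_k^i,\qquad u_{k+1}^i=u_k^i+\gamma\mu\sum_{j>i}u_k^j-\gamma g_k .\tag{6}$$
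Here $g_k$ is a stochastic subgradient at $\theta_k$.

For $m=1$ this is SGD. If $g_k=\mu(\theta_k-y_k)$, each $u^i$ is a moving average of the residual left by the previous ones, which is Brown's multiple exponential smoothing [7]. Recursions of this type are used for noiseless problems in [4]. The robustness proved below is akin to the infinite gain margin of optimal regulators [14].

**A4.** The sequence $(\theta_k^*)_{k\ge0}$ is deterministic and $L\ge\mu>0$. There is a filtration such that $g_k$ is $\mathcal F_{k+1}$-measurable and, with $\bar g_k=\mathbb E[g_k|\mathcal F_k]$ and $e_k=\theta_k-\theta_k^*$,
$$\langle\bar g_k,e_k\rangle\ge\mu|e_k|^2,\qquad\mathbb E[|g_k|^2|\mathcal F_k]\le\sigma^2+L\langle\bar g_k,e_k\rangle .$$

A4 covers, for instance, the $\ell_2$-regularized hinge loss with bounded inputs. Let $\nabla$ denote the forward difference in $k$.

**Theorem 7.** *Assume A4, $\sup_k|\nabla^m\theta_k^*|\le\Delta$ and $\gamma\le1/(4m^2L)$. Let $V_0=\sum_{j=0}^{m-1}(\gamma\mu)^{-2j}|\nabla^j\theta_0^*|^2$. Then for all $k$, the iterates (6) satisfy*
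$$\mathbb E|\theta_k-\theta_k^*|^2\le C_m\Big\{(1-\gamma\mu/4)^kV_0+\frac{\gamma\sigma^2}\mu+\frac{\Delta^2}{(\gamma\mu)^{2m}}\Big\},$$
*where $C_m$ depends only on $m$.*

*Proof.* See Section 5.6.

A path with $|\vartheta^{(m)}|\le\Lambda$ has $\Delta=\Lambda n^{-m}$. For large $n$, the choice $\gamma\mu=(\mu\Delta/\sigma)^{2/(2m+1)}$ is allowed. After the transient, it gives an error of order
$$\Lambda^{\frac2{2m+1}}\Big(\frac{\sigma^2}{\mu^2n}\Big)^{\frac{2m}{2m+1}} .$$
This is the pointwise minimax rate of nonparametric regression [27, Chapter 2], which is the special case of quadratic objectives with Gaussian noise.

### 3.4 Discussion

The constant in (2) comes from a constraint on causal filters. A filter that uses only the past cannot reduce its bias at some frequencies without paying in variance. Identity (9) below, a form of Bode's integral, gives the price. In the lower bound, the same logarithm appears as a telescoping sum of log-determinants.

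Theorem 5 is asymptotic. Its remainders contain logarithmic factors and decay slowly relative to (2) when $\beta$ is large or close to $1/2$, so it makes no claim about moderate horizons. Theorem 7 holds at every horizon, but it needs tuning and does not give the sharp constant.

## 4 Conclusion

Averaging makes SGD efficient for a fixed minimizer. We have shown that one constant step-size run, averaged and extrapolated, is also efficient for a moving minimizer, over the whole Sobolev scale. Two questions remain open: (a) whether (2) extends to dependent observations, with a long-run covariance in place of $\mathcal C$, and (b) what the exact constant is for non-smooth objectives.

## 5 Postponed proofs

### 5.1 Preliminary results

For a continuous $\varphi\in L^2(\mathbb R;\mathbb R^d)$, let $\operatorname{osc}_\varphi(t)$ be the diameter of $\varphi([t-2D/n,t+2D/n])$. Then
$$\int\operatorname{osc}_\varphi(t)^2dt+\frac Dn\sum_{j=0}^N\operatorname{osc}_\varphi(k_j/n)^2\le C(D/n)^{2s}|\varphi|_s^2\le C\varepsilon_n^2|\varphi|_s^2 .\tag{7}$$

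Indeed, for $1/2<s<1$, the Sobolev embedding on an interval $I$, applied to each coordinate, gives
$$(\operatorname{diam}\varphi(I))^2\le C|I|^{2s-1}\iint_{I\times I}\frac{|\varphi(x)-\varphi(y)|^2}{|x-y|^{1+2s}}\,dx\,dy .$$
The same integral over $\mathbb R^2$ is a constant multiple of $|\varphi|_s^2$. A given point lies in $[t-2D/n,t+2D/n]$ for a set of $t$ of measure $4D/n$, and for at most five values $t=k_j/n$. This proves (7). For $s=1$, use $(\operatorname{diam}\varphi(I))^2\le|I|\int_I|\varphi'|^2$ instead.

### 5.2 Proof of Proposition 2

**Regret of the weights.** We recall the argument of [1, 28], for vector outputs. Let $p_j=\sum_{i\le j}X_i^\top y_i$ and $Q_j=p_j^\top G_j^{-1}p_j$, with $p_{-1}=0$ and $G_{-1}=I/n$. Since $p_{j-1}=G_jw_j$,
$$Q_j=w_j^\top G_jw_j+2y_j^\top X_jw_j+y_j^\top X_jG_j^{-1}X_j^\top y_j ,$$
$$Q_{j-1}\ge2p_{j-1}^\top w_j-w_j^\top G_{j-1}w_j=w_j^\top G_jw_j+|X_jw_j|^2 .$$
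Using $|y_j|\le R$ and $1-x\le-\log x$, we obtain
$$|y_j-X_jw_j|^2-|y_j|^2+Q_j-Q_{j-1}\le R^2\operatorname{tr}(I-G_j^{-1}G_{j-1})\le R^2\log\frac{\det G_j}{\det G_{j-1}} .$$
The minimum over $w$ of $|w|^2/n+\sum_{j<N}|y_j-X_jw|^2$ is $\sum_{j<N}|y_j|^2-Q_{N-1}$. Summing over $j$ therefore gives, for every $w$,
$$\sum_{j<N}\big(|y_j-X_jw_j|^2-|y_j-X_jw|^2\big)\le\frac{|w|^2}n+R^2\log\det(nG_{N-1}).$$

By Proposition 1, the iterates and their averages have bounded second moments. Jensen's inequality then gives $\mathbb E\log\det(nG_{N-1})\le C|\mathcal A|\log n\le C\log^3n$.

Both $X_j$ and $w_j$ are $\mathcal F_{k_j}$-measurable. The expectation of the left side is thus unchanged if $y_j$ is replaced by $\bar y_j=\mathbb E[y_j|\mathcal F_{k_j}]$. Since $DR^2\le C\log^4n$,
$$\|X_jw_j-\bar y_j\|_*\le\|X_jw-\bar y_j\|_*+|w|/\sqrt n+C\varepsilon_n .\tag{8}$$

**The targets are nearly unbiased.** We have
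$$\theta_{k_{j+1}}-\theta_{k_j}=(\theta_{k_j}^*-\theta_{k_j})+\eta_{k_{j+1}}+\rho_{k_{j+1}}+(\theta^*_{k_{j+1}}-\theta^*_{k_j}).$$
The projection that defines $y_j$ moves this vector by $(|\theta_{k_{j+1}}-\theta_{k_j}|-R)_+$, which is at most
$$\operatorname{osc}_\vartheta(k_j/n)+|\rho_{k_j}|+|\rho_{k_{j+1}}|+(|\eta_{k_j}|+|\eta_{k_{j+1}}|-R)_+ .$$
By Proposition 1(a), the last term is smaller in $L^2$ than any power of $n$. So is $\mathbb E[\eta_{k_{j+1}}|\mathcal F_{k_j}]$, whose norm is at most $(1-\gamma\mu)^D|\eta_{k_j}|$. Proposition 1(b) and (7) bound the remaining terms, and we get
$$\|\bar y_j-(\theta_{k_j}^*-\theta_{k_j})\|_*\le C\varepsilon_n .$$

Insert this in both sides of (8), and note that $\theta_{k_j}+X_jw=\sum_\alpha w_\alpha\bar\theta_{k_j}^{(\alpha)}$. This gives the claimed bound for $\|\tilde\theta_{k_j}-\theta_{k_j}^*\|_*$. Finally, $\tilde\theta_k$ is constant on each block and $k_0\le n_0$, so (7) yields $\mathcal E_n^{1/2}\le\|\tilde\theta_{k_j}-\theta_{k_j}^*\|_*+C\varepsilon_n$. ∎

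### 5.3 Proof of Proposition 3

Let $K_T=T^{-1}K(\cdot/T)$. The definition of the averages gives
$$\sum_ic_i\bar\theta_k^{(i/T)}=\int_0^kK_T(k-u)\,\theta_{\lfloor u\rfloor}\,du .$$
Put $e(u)=\theta_{\lfloor u\rfloor}-\eta_{\lfloor u\rfloor}-\vartheta(u/n)$ for $u\ge0$, and $e(u)=-\vartheta(u/n)$ for $u<0$. The error at time $k$ is then
$$\varphi(k/n)+\sum_{l<k}\kappa_{k,l}\,\eta_l+\int_{-\infty}^kK_T(k-u)\,e(u)\,du ,$$
where
$$\varphi(t)=\int_0^\infty K(u)\,\vartheta(t-uT/n)\,du-\vartheta(t),\qquad\kappa_{k,l}=\int_l^{l+1}K_T(k-u)\,du .$$
Note that $D=o(T)$, because $r>1/2$.

**Bias.** By Plancherel's theorem, $\|\varphi\|_2\le b(K)\Lambda(T/n)^\beta$ and $|\varphi|_s\le C$. Hence (7) gives
$$\|\varphi(k_j/n)\|_*\le b(K)\Lambda(T/n)^\beta+C\varepsilon_n .$$

**Noise.** The sequence $(\kappa_{k,l})_{l<k}$ has supremum and total variation at most $C/T$. By Proposition 1(c) and summation by parts, the second term equals
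$$W_k=-\sum_{l<k}\kappa_{k,l}M_{l+1}\xi_l$$
up to an error of $L^2$ norm at most $C/(T\sqrt\gamma)=o(T^{-1/2})$.

Comparing a Riemann sum with its integral gives, for every $u$,
$$D\sum_jK_T(k_j-u)^2\le\frac{\|K\|_2^2+CD/T}T .$$
We also have $\kappa_{k,l}^2\le\int_l^{l+1}K_T(k-u)^2du$. Since the $\xi_l$ are independent and centered,
$$\|W_{k_j}\|_*^2\le\tau_n^2\big(\|K\|_2^2+o(1)\big)/T .$$

**Remainder.** By the Cauchy–Schwarz inequality, the third term has second moment at most
$$\|K\|_1\int|K_T(k-u)|\,\mathbb E|e(u)|^2\,du .$$
For $u\ge D$, Proposition 1(b) gives $\mathbb E|e(u)|^2\le C(\gamma^2+\operatorname{osc}_\vartheta(u/n)^2)$. Since $D\sum_j|K_T(k_j-u)|\le C$, this range contributes at most $C\varepsilon_n^2$ to the squared norm $\|\cdot\|_*^2$, by (7).

For $u<D$ we have $\mathbb E|e(u)|^2\le C$. As $|K(t)|\le Ce^{-t}$, this range contributes at most $Ce^{-(k_0-D)/T}$, which is smaller than any power of $n$.

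The bias is deterministic and $W_k$ is centered, so their squared norms add. All other terms have norm $o(n^{-r/2})$. ∎

### 5.4 Proof of Lemma 4

The ideal filter has $\log|1-\hat K|=\psi_*$, where $\psi_*(\omega)=\beta\log\min(1,|\omega|)$. We approximate it in two steps.

**Step 1: a rapidly decaying kernel.** Let $m=\lceil\beta\rceil$ and $\psi_0(\omega)=\frac m2\log\frac{\omega^2}{1+\omega^2}$, so that $\int\psi_0=-m\pi$. The function $\psi_*-\psi_0$ is even, integrable, continuous with values in $[0,\infty]$, and vanishes at infinity.

Truncate it at a high level and convolve it with a narrow Fejér kernel. For any $\delta'\in(0,1)$, this gives an even integrable function $\phi$ whose inverse Fourier transform $\check\phi$ is continuous with compact support, and such that $\psi=\psi_0+\phi$ satisfies
$$\psi\le\psi_*+\delta',\qquad\|\psi-\psi_*\|_1\le\delta' .$$

Let $u=2\check\phi\,\mathbf 1_{[0,\infty)}$. Then $\operatorname{Re}\hat u=\phi$ and $u(0)=\pi^{-1}\int\phi$. Define $K_0$ by
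$$1-\hat K_0(\omega)=\Big(1-\frac1{1+\mathrm i\omega}\Big)^me^{\hat u(\omega)},$$
so that $|1-\hat K_0|=e^\psi\le e^{\delta'}|\omega|^\beta$.

Expanding the product expresses $K_0$ as a series of convolutions of $e^{-t}\mathbf 1_{t\ge0}$ and $u$. The function $\sum_{j\ge1}u^{*j}/j!$ is $O(e^{-2t})$, because $e^{2t}u(t)$ is bounded and integrable. Thus $K_0$ is real, supported and continuous on $[0,\infty)$, and $O((1+t)^me^{-t})$. Only the terms with a single factor contribute at zero, so
$$K_0(0)=m-u(0)=-\frac1\pi\int\psi .$$
Since $1-\hat K_0$ vanishes to order $m$ at zero, $\int K_0=1$ and $\int t^jK_0=0$ for $1\le j<m$.

We have $|\hat K_0|^2=e^{2\psi}-1+2\operatorname{Re}\hat K_0$, so $\operatorname{Re}\hat K_0$ is integrable. Fourier inversion for the even extension of $K_0$ gives $K_0(0)=\frac1{2\pi}\int2\operatorname{Re}\hat K_0$. Therefore
$$\|K_0\|_2^2=\frac1{2\pi}\int\big(e^{2\psi}-1-2\psi\big)\,d\omega .\tag{9}$$
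With $\psi_*$ in place of $\psi$, the right side equals $\frac1\pi\big(\frac1{2\beta+1}-1+2\beta\big)=v_\beta$. The map $x\mapsto e^{2x}-1-2x$ is Lipschitz on $(-\infty,1]$, so $\|K_0\|_2^2\le v_\beta+C\delta'$.

For $\delta'$ small enough, $K_\lambda=\lambda K_0(\lambda\,\cdot)$ thus satisfies both inequalities of the lemma with $\delta/2$ in place of $\delta$.

**Step 2: a finite sum of exponentials.** The function $K_\lambda$ belongs to $\mathcal H=L^2([0,\infty),e^tdt)$. Under the substitution $x=e^{-t}$, the span of $\{e^{-it}:i=1,2,\dots\}$ in $\mathcal H$ corresponds isometrically to the polynomials in $L^2(0,1)$. It is therefore dense.

The moments of orders $0,\dots,m-1$ are continuous and linearly independent functionals on $\mathcal H$. We can therefore approximate $K_\lambda$ by elements $K$ of this span that have exactly the same $m$ moments. Such a $K$ is an extrapolation kernel, and Taylor's formula gives
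$$|\hat K(\omega)-\hat K_\lambda(\omega)|\le C\|K-K_\lambda\|_{\mathcal H}\min(1,|\omega|^m)\le C\|K-K_\lambda\|_{\mathcal H}\,|\omega|^\beta .$$
Also $\|K-K_\lambda\|_2\le\|K-K_\lambda\|_{\mathcal H}$. A close enough $K$ satisfies the lemma. ∎

### 5.5 Proof of Theorem 6

Constants may now depend on $d$, $\ell$ and $P$.

**Upper bound.** On $\mathcal P_n$, convexity of $\ell$ gives $f_k''\succeq(1-1/\log n)f''$, and $|f_k'(0)|\le C/\log n$. Hence $\theta_k^*\to0$, $H_k\to H$ and $\mathcal C_k\to\mathcal C$ uniformly. A1 and A2 hold with fixed constants, and $\tau_n\to\tau$ by (4). Theorem 5, applied with any noise level above $\tau$, gives the upper bound.

**A least favorable family.** Let $\Gamma(\theta)$ be the covariance of $\ell'(\theta,Z)$ under $P$. For $\theta$ near $0$, define
$$\frac{dP^\theta}{dP}(z)=1-\big\langle\Gamma(\theta)^{-1}f'(\theta),\ \ell'(\theta,z)-f'(\theta)\big\rangle .$$
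This density equals $1+O(|\theta|)$ and is $C^1$ in $\theta$ with bounded gradient. Under $P^\theta$ the mean of $\ell'(\theta,Z)$ is zero, so the minimizer is exactly $\theta$.

The score at $0$ is $-H\mathcal C^{-1}\ell'(0,z)$. The Fisher information at $0$ is therefore $\Sigma^{-1}$, where $\Sigma=H^{-1}\mathcal CH^{-1}$. Choose orthonormal coordinates in which $\Sigma=\operatorname{diag}(\sigma_i^2)$, and fix a small $\delta>0$. By continuity, the Fisher information is at most $(1+\delta)\Sigma^{-1}$ near $0$.

**A prior on paths.** Define $J$, of order $n^{1/(2\beta+1)}$, by
$$\frac{\tau^2}n\,\frac{2\beta\,(2\pi J)^{2\beta+1}}{\pi(2\beta+1)}=(1-\delta)\Lambda^2 .\tag{10}$$
Let $(e_\nu)$ list the functions $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$ for integers $\delta J\le j<J$, and let $j_\nu$ be the frequency of $e_\nu$. Put $s_\nu=(J/j_\nu)^{2\beta}-1$ and $S=\operatorname{diag}(s_\nu)$.

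Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\int_0^1(1-\chi^2)<\delta^{2\beta+1}$. Let $U_{i\nu}$ be independent centered variables with a common smooth, compactly supported density of variance $1$ and Fisher information at most $1+\delta$. A smoothly truncated and rescaled Gaussian has these properties. Define
$$a_{i\nu}=\sigma_i\sqrt{s_\nu/n}\;U_{i\nu},\qquad\vartheta_i(t)=\chi(t)\sum_\nu a_{i\nu}e_\nu(t),\qquad P_k=P^{\vartheta(k/n)} .$$
We have $\sup|\vartheta|=O(J/\sqrt n)$, which decays polynomially because $\beta>1/2$. For large $n$, the $P_k$ are thus well defined, $|dP_k/dP-1|\le1/\log n$, and $\|\vartheta\|_2\le B$.

**The prior concentrates on $\mathcal P_n$.** Let $Q=\sum_{i,\nu}(2\pi j_\nu)^{2\beta}a_{i\nu}^2$. By comparison with an integral and (10),
$$\mathbb EQ\le\frac{2\tau^2}n(2\pi)^{2\beta}\int_0^J(J^{2\beta}-x^{2\beta})\,dx=(1-\delta)\Lambda^2 .$$
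The sum $Q$ has $O(J)$ independent terms, each $O(1/J)$. By Hoeffding's inequality, $Q\le(1-\delta/2)\Lambda^2$ except with probability $e^{-cJ}$, for some $c>0$.

To account for $\chi$, write $\vartheta(t)=\chi(t)\sum_xc_xe^{\mathrm ixt}$, where $x\in2\pi\mathbb Z$ and $|x|\ge2\pi\delta J$. Then $Q=\sum_x|x|^{2\beta}|c_x|^2$, and
$$|\omega|^\beta\hat\vartheta(\omega)=\sum_x|x|^\beta c_x\,\hat\chi(\omega-x)+\sum_x(|\omega|^\beta-|x|^\beta)\,c_x\,\hat\chi(\omega-x).$$
The first sum is the Fourier transform of a function of $L^2$ norm at most $\sqrt Q$. For the second, we use
$$\big||\omega|^\beta-|x|^\beta\big|\le C|x|^{\beta-1}(1+|\omega-x|)^{\beta+1}\qquad(|x|\ge1).$$
The rapid decay of $\hat\chi$ and the Cauchy–Schwarz inequality then bound its $L^2$ norm by $O(\sqrt Q/J)$. So $|\vartheta|_\beta^2\le(1+o(1))Q$, and $(P_k)\in\mathcal P_n$ except with probability $e^{-cJ}$.

Projecting a tracker on the unit ball does not increase its error, and makes its squared loss at most $4$. The minimax error is therefore at least the Bayes error minus $4e^{-cJ}$.

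**The Bayes error.** We use the van Trees inequality [12] in the following form. Suppose that a parameter $a$ has a smooth compactly supported prior with Fisher information matrix $I_0$, and that the likelihood is positive and $C^1$ with bounded score. Let $\bar I$ be the prior mean of the Fisher information of the data. Then every real statistic $Y$ satisfies, for every vector $c$,
$$\mathbb E(Y-\langle c,a\rangle)^2\ge c^\top(I_0+\bar I)^{-1}c .$$

Let $v_k=(\chi(k/n)e_\nu(k/n))_\nu$, so that the $i$-th coordinate of $\theta_k^*$ is $\langle v_k,a_{i\cdot}\rangle$. Let
$$F_k=nS^{-1}+\sum_{l<k}v_lv_l^\top .$$
For the data $Z_0,\dots,Z_{k-1}$, the matrix $I_0+\bar I$ is dominated by the block diagonal matrix with blocks $(1+\delta)\sigma_i^{-2}F_k$. Summing over coordinates,
$$\mathbb E|\tilde\theta_k-\theta_k^*|^2\ge\frac{\tau^2}{1+\delta}\,v_k^\top F_k^{-1}v_k\ge\frac{\tau^2}{1+\delta}\log\frac{\det F_{k+1}}{\det F_k}.$$
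For large $n$, $v_k=0$ when $k<n_0$. The sum over $k$ telescopes, so the Bayes error is at least
$$\frac{\tau^2}{(1+\delta)n}\log\det(I+S^{1/2}GS^{1/2}),\qquad G=\frac1n\sum_{k<n}v_kv_k^\top .$$

The $e_\nu$ are orthonormal on the grid $\{k/n\}_{k<n}$, and $\sum_\nu e_\nu^2\le2J$. Hence $0\preceq G\preceq I$, and $\operatorname{tr}(I-G)\le2J\delta^{2\beta+1}$ for large $n$. Since $\|S\|\le\delta^{-2\beta}$, concavity of $\log\det$ gives
$$\log\det(I+S)-\log\det(I+S^{1/2}GS^{1/2})\le\operatorname{tr}\big(S(I-G)\big)\le2\delta J .$$
Moreover,
$$\log\det(I+S)=4\beta\sum_{\delta J\le j<J}\log\frac Jj=4\beta J\Big(\int_\delta^1\log\frac1x\,dx+o(1)\Big).$$
By (10), $4\beta J\tau^2/n=(1-\delta)^{1/(2\beta+1)}\mathcal E_n^*$. Letting $n\to\infty$ and then $\delta\to0$ proves the lower bound. ∎

### 5.6 Proof of Theorem 7

Let $\alpha=\gamma\mu$. Let $U$ be the $m\times m$ matrix with ones strictly above the diagonal and zeros elsewhere, and let $\mathbf 1$ be the vector of ones. With these acting on $(\mathbb R^d)^m$, recursion (6) reads
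$$u_{k+1}=(I+\alpha U)u_k-\gamma\mathbf 1g_k,\qquad\theta_k=\mathbf 1^\top u_k .$$

The rows $\mathbf 1^\top U^j$, $0\le j<m$, form a triangular matrix with unit diagonal. We can therefore define a reference state $u_k^*$ by
$$\alpha^j\mathbf 1^\top U^ju_k^*=\nabla^j\theta_k^*,\qquad0\le j<m .$$
Let $d_k=u_{k+1}^*-(I+\alpha U)u_k^*$. Then $\mathbf 1^\top U^jd_k=0$ for $j<m-1$. Since $U^m=0$, we also have $\mathbf 1^\top U^{m-1}d_k=\alpha^{1-m}\nabla^m\theta_k^*$. Hence
$$|d_k|\le C_m\alpha^{1-m}\Delta,\qquad|u_0^*|^2\le C_mV_0 .$$

Put $z_k=u_k-u_k^*$. Then $\mathbf 1^\top z_k=e_k$ and $z_{k+1}+d_k=(I+\alpha U)z_k-\gamma\mathbf 1g_k$. The identity $U+U^\top=\mathbf 1\mathbf 1^\top-I$ gives
$$2\langle z_k,Uz_k\rangle=|e_k|^2-|z_k|^2 .$$
Expanding the square, and using $\|U\|\le m$ and A4,
$$\mathbb E\big[|z_{k+1}+d_k|^2\,\big|\,\mathcal F_k\big]\le(1-\alpha+2m^2\alpha^2)|z_k|^2+\alpha|e_k|^2-(2\gamma-2m\gamma^2L)\langle\bar g_k,e_k\rangle+2m\gamma^2\sigma^2 .$$
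The condition on $\gamma$ gives $2m^2\alpha\le1/2$ and $2m\gamma L\le1$. Since $\gamma\langle\bar g_k,e_k\rangle\ge\alpha|e_k|^2$, the right side is at most $(1-\alpha/2)|z_k|^2+2m\gamma^2\sigma^2$. Young's inequality with parameter $\alpha/4$ then yields
$$\mathbb E|z_{k+1}|^2\le(1-\alpha/4)\,\mathbb E|z_k|^2+4m\gamma^2\sigma^2+5|d_k|^2/\alpha .$$
The theorem follows by iterating and using $|e_k|^2\le m|z_k|^2$. ∎
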